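# Oracle inequalities for the conditional Akaike information criterion under proportional hazards mixed models

Claude

*Autonomous unpublished manuscript*

## Summary

The conditional Akaike information criterion is used to choose among proportional hazards mixed models when predictions are wanted for the observed clusters. We ask whether the selected model predicts well. Subjects are assumed independent given the random effects, with hazards that differ by a bounded factor and risk sets that remain large. The hazards need not be proportional, and the random effects may be nested, crossed or more numerous than the subjects. For penalized partial likelihood fits we prove a finite-sample bound on the error of the criterion, uniform over the variance parameters. The criterion is asymptotically efficient if an effective cluster size diverges, extreme fitted values are negligible, and the best loss dominates a logarithmic term. With clusters of bounded size, no selection rule is efficient over the same class of distributions. The bound also holds for logistic mixed models with success probabilities bounded away from zero and one. Finally, when the variance components solve the approximate residual likelihood equations, the criterion is twice the entropy of the fit plus twice the number of fixed effects. It then always prefers nonzero fitted random effects to none, and under the conditions above this preference does no first-order harm.

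*Some key words*: Asymptotic efficiency; Crossed random effects; Effective degrees of freedom; Frailty; Partial likelihood.

## 1. Introduction

In a multicentre trial, a family study or a comparison of hospitals, the purpose of a mixed model is often to predict further outcomes from the units already observed. Vaida & Blanchard (2005) introduced the conditional Akaike information for this purpose. Donohue et al. (2011) carried it over to the proportional hazards mixed model (Vaida & Xu, 2000; Ripatti & Palmgren, 2000), with the criterion

$$\mathrm{cAIC}=-2\,pl(y\mid\hat\eta)+2\rho. \tag{1}$$

Here $pl$ is the log partial likelihood, $\hat\eta$ is the vector of fitted linear predictors, and $\rho$ is the effective degrees of freedom. Related criteria appear in Verweij & van Houwelingen (1994) and Ha et al. (2007).

Donohue et al. (2011) showed that (1) is asymptotically unbiased for a correct model with $m$ independent clusters of size $n$, when $n/m\to\infty$. They assumed asymptotic normality of the estimated random effects, and noted that this had not been proved with a nonparametric baseline hazard. They left open more general random effects designs, and the behaviour of the criterion as a selection rule.

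Later work has mostly refined the bias correction. Exact corrections exist for normal responses (Liang et al., 2008; Greven & Kneib, 2010) and for Poisson and exponential responses (Lian, 2012; Saefken et al., 2014); Zheng et al. (2024) give general approximations. Unbiasedness, however, does not show that the minimizer of a criterion is a good model. The relevant property is efficiency: the loss of the selected fit should be asymptotically equal to that of the best candidate.

Efficiency is well understood for linear procedures under squared error (Li, 1987; Shao, 1997; Zhang et al., 2014). For generalized linear models, Zhang et al. (2016) and Ando & Li (2017) prove optimality of model averaging when the best loss is large compared with the number of parameters. This excludes the usual situation in a mixed model, where the loss is of the same order as $\rho$. The closest finite-sample work that we know is Bach (2010), who derives a criterion like (1) for correctly specified ridge logistic regression at a fixed penalty, and suggests that oracle inequalities could follow. We know of no corresponding result for the partial likelihood.

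In this paper we bound the error of (1) for arbitrary designs and all variance parameters at once, assuming independent subjects, bounded hazard ratios and large risk sets. No candidate has to be correct, and no random effect has to be estimated consistently. The cluster size is replaced by a quantity $\nu$ computed from the design and the variance parameters. The criterion is efficient when $\nu\to\infty$, provided that extreme fitted values are negligible and the best loss dominates a logarithmic term. With clusters of bounded size, no criterion is efficient over the same class of distributions. We also extend a theorem of Greven & Kneib (2010), on the preference of the criterion for random effects, to the partial likelihood and to canonical generalized linear mixed models. All proofs are in the Appendix.

## 2. Proportional hazards mixed models

### 2·1. *Candidate models and conditional AIC*

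We condition on the covariates and the true random effects, and assume that the $N\ge3$ subjects are then independent. Subject $j$ has follow-up time $Y_j\le\tau$ and failure indicator $\delta_j$. Write $R_j(s)=I(Y_j\ge s)$ and $\bar R_j(s)=E\{R_j(s)\}$. The failure process of subject $j$ has intensity $R_j(s)\lambda_j(s)\,d\Lambda_0(s)$, where $\Lambda_0$ is continuous and the $\lambda_j$ are nonrandom functions. Our only assumption on them is the following, for some $\kappa\ge2$.

*Condition* 1. We have $\kappa^{-1}\le\lambda_j(s)\le\kappa$, $\Lambda_0(\tau)\le\kappa$ and $\sum_j\bar R_j(\tau)\ge N/\kappa$. For some $s_0\le\tau$, $\Lambda_0(s_0)\ge\kappa^{-1}$ and $\min_j\bar R_j(s_0)\ge\kappa^{-1}$.

The log partial likelihood of $\eta\in\mathbb R^N$ is

$$pl(y\mid\eta)=\sum_j\delta_j\Big[\eta_j-\log\Big\{\sum_lR_l(Y_j)e^{\eta_l}\Big\}\Big].$$

A model consists of an $N\times p$ matrix $X$, an $N\times q$ matrix $Z$, and a covariance matrix $D$ for the random effects that is linear in a vector $\gamma$ of at most $k$ parameters. We allow every $\gamma$ for which $D$ is positive semidefinite, so both variance components and unstructured covariances are included. The columns of $X$ and $Z$ are centred, which does not change $pl$, and $X$ has rank $p$. There is no restriction on $q$.

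Put $U=(X,ZD^{1/2})$ and $A=\mathrm{diag}(0_p,I_q)$. The fit is $\hat\eta=U\hat\theta$, where $\hat\theta$ maximizes $pl(y\mid U\theta)-\theta^{\mathrm T}A\theta/2$. With $W^*$ the negative Hessian of $pl$ at $\hat\eta$,

$$\rho=\mathrm{tr}\{U^{\mathrm T}W^*U(U^{\mathrm T}W^*U+A)^{-1}\}. \tag{2}$$

This is equation (15) of Donohue et al. (2011). We maximize over fixed and random effects jointly, whereas their theorem takes the fixed effects from the marginal likelihood.

A candidate is one of $J$ prespecified models together with a value of $\gamma$ for which $\hat\theta$ and the inverse in (2) exist. Our bounds are uniform in $\gamma$, so they cover any method of estimating it.

Let $y^0$ be an independent replicate of the data, with the same random effects. The loss is

$$L(\eta)=E\{pl(y^0\mid\eta^*)-pl(y^0\mid\eta)\}\ge0,$$

where $\eta^*_j(s)=\log\lambda_j(s)$ is the true, possibly time-dependent, predictor. Up to a constant, the conditional profile Akaike information of Donohue et al. (2011) is $2E\{L(\hat\eta)\}$. We study the realized loss $L(\hat\eta)$.

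### 2·2. *Uniform accuracy and efficiency*

Let $H=(h_{jl})=U(U^{\mathrm T}U+A)^{-1}U^{\mathrm T}$ be the hat matrix of the linear mixed model with the same design and unit error variance. Define

$$\omega=\sum_jh_{jj}^2,\qquad \nu=\frac{\mathrm{tr}(H^2)}{\omega},\qquad \chi=\sum_je^{2|\hat\eta_j|}I(|\hat\eta_j|>\log\kappa).$$

For a random intercept in $m$ clusters of size $n$, with no covariates, $\nu=nm/(m-1)$ whatever the nonzero variance. We therefore call $\nu$ the effective cluster size. The overshoot $\chi$ is zero unless some fitted log relative risk exceeds $\log\kappa$ in size. Given $\kappa$, all three quantities are observable. For $0<\alpha<1$ put

$$t=(k+1)\log N+\log(J/\alpha).$$

Throughout, $C$ denotes a universal constant, not always the same.

**Theorem 1.** *Assume Condition 1 and let $0<\varepsilon<1$. There is a random variable $c(y)$, the same for all candidates, such that with probability at least $1-\alpha$ every candidate satisfies*

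$$|\mathrm{cAIC}-2L(\hat\eta)-c(y)|\le\varepsilon L(\hat\eta)+\kappa^C\varepsilon^{-9}(\omega+\chi+t), \tag{3}$$

$$\mathrm{tr}(H^2)\le\kappa^C\{L(\hat\eta)+\chi+t\}. \tag{4}$$

The remainder in (3) involves only the diagonal of $H$, while (4) bounds the loss from below by the whole of $H$. Comparing the two gives an oracle inequality.

**Corollary 1.** *Assume Condition 1, and let $0<\varepsilon<1$ and $\nu_0\ge\kappa^C\varepsilon^{-10}$. Let $\mathcal C$ be any set of candidates, possibly depending on the data, whose members satisfy*

$$\omega+\chi\le\mathrm{tr}(H^2)/\nu_0+t. \tag{5}$$

*With probability at least $1-\alpha$, any fit $\hat\eta_{\mathrm{sel}}$ minimizing* cAIC *over $\mathcal C$ satisfies*

$$L(\hat\eta_{\mathrm{sel}})\le(1+\varepsilon)\inf_{\mathcal C}L(\hat\eta)+\kappa^C\varepsilon^{-9}t.$$

Take $\alpha=1/N$ and $\kappa$ fixed. If $\nu_0\to\infty$ and $\inf_{\mathcal C}L/t\to\infty$, then $L(\hat\eta_{\mathrm{sel}})/\inf_{\mathcal C}L\to1$ in probability. Slow growth of $\kappa$ is also allowed. For example, $m$ normal random intercepts with fixed variance require only $\kappa=m^{o(1)}$, and then $\nu_0$ may be any positive power of $m$.

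The next result helps to verify (5).

**Proposition 1.** (i) *Let $P$ be the orthogonal projection onto the columns of $(X,Z)$. For every $D$ and every $n>0$,*

$$\omega\le\mathrm{tr}(H^2)/n+\#\{j:P_{jj}>1/n\}.$$

(ii) *Suppose that the random effects are independent intercepts with variance $\sigma^2$, for clusters of size at least $n$. Assume Condition 1 with $s_0=\tau$, and $n\ge\kappa^C\log(N/\alpha)$. With probability at least $1-\alpha$, for all $\sigma^2\ge0$, a fit whose fixed part is bounded by $\log\kappa$ has $\max_j|\hat\eta_j|\le C\log\kappa$. Its overshoot is therefore zero once $\kappa$ is replaced by $\kappa^C$.*

By (i), small leverages in the ordinary regression on $(X,Z)$ make $\nu$ large for all $D$, and a few small clusters do no harm. In a complete $m_1\times m_2$ crossed layout with one subject per cell and no covariates, $\nu\ge m_1m_2/(m_1+m_2)$.

For $m$ clusters of size $n$ without covariates, take $\kappa$ fixed and $s_0=\tau$. Parts (i) and (ii) and inequality (4) then show that minimizing (1) over all $\sigma^2\ge\sigma_0^2>0$ is efficient as soon as $\min(m,n)/\log N\to\infty$. The ratio $n/m$ plays no role.

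### 2·3. *Bounded cluster sizes*

Some growth condition on the cluster size is needed by every criterion. The following result uses the classical fact that, without covariates, subject-level frailty is confounded with the baseline hazard; see Elbers & Ridder (1982).

**Theorem 2.** *There are universal constants $c_0,c_1>0$ with the following property. Fix $n\ge1$, and for each $N$ let $K$ be a positive semidefinite $N\times N$ matrix with unit diagonal and absolute row sums at most $n$. Consider two candidates without fixed effects: the null model, and the mixed model whose linear predictor has covariance $(c_0/n)K$ before centring.*

*For any rule choosing between them, there are proportional hazards distributions satisfying Condition 1 with $\kappa=8$ under which, with probability at least $1/2-o(1)$ as $N\to\infty$, both fits have $\chi=0$ and loss at most $CN$, and*

$$L(\hat\eta_{\mathrm{sel}})-\min L(\hat\eta)\ge c_1\,\mathrm{tr}(K^2)/n^2.$$

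For clusters of size $n$, $\mathrm{tr}(K^2)=nN$. The excess loss is then at least $c_1N/n$, which is a fixed fraction of the best loss and far exceeds $\log N$. Thus the conclusion of Corollary 1, for small $\varepsilon$, cannot be achieved by any rule when $n$ is bounded. The theorem also covers crossed random intercepts with boundedly many subjects per level.

## 3. Generalized linear mixed models

For binary outcomes with the logit link, replace $pl$ by the conditional loglikelihood in the definitions of $\hat\eta$, $\rho$, cAIC and $L$. The columns of $X$ and $Z$ are not centred.

**Proposition 2.** *If the outcomes are independent, with arbitrary success probabilities in $[\kappa^{-1},1-\kappa^{-1}]$, then Theorem 1 and Corollary 1 hold with this assumption in place of Condition 1.*

## 4. Estimated variance components

In practice $D$ is often estimated by approximate residual maximum likelihood (Schall, 1991; Breslow & Clayton, 1993; McGilchrist, 1993). The estimating equation corresponding to a common rescaling of $D$ is

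$$\hat\theta^{\mathrm T}A\hat\theta=\rho-p, \tag{6}$$

a form also used by MacKay (1992). For nonsingular $D$ the left side is $\hat b^{\mathrm T}D^{-1}\hat b$, where $\hat b$ contains the fitted random effects.

At each failure time, a predictor $\eta$ defines a distribution on the risk set with probabilities proportional to $e^{\eta_j}$. Let $\mathcal E(\eta)$ be the sum of the entropies of these distributions. Let $\mathrm{KL}(\eta,\eta')$ be the sum of the Kullback–Leibler divergences between the distributions defined by $\eta$ and $\eta'$. For a generalized linear mixed model with canonical link and loglikelihood $\sum_j\{y_j\eta_j-\Psi(\eta_j)\}$, put $\mathcal E(\eta)=\sum_j\{\Psi(\eta_j)-\eta_j\Psi'(\eta_j)\}$, and sum the divergences over observations.

**Theorem 3.** *In either model, and for any data and design, suppose that a candidate satisfies (6). Then*

$$\mathrm{cAIC}=2\mathcal E(\hat\eta)+2p.$$

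*If the fit $\hat\eta_0$ with the same fixed effects and $D=0$ exists, its criterion satisfies*

$$\mathrm{cAIC}_0-\mathrm{cAIC}=2\,\mathrm{KL}(\hat\eta,\hat\eta_0),$$

*and this is positive whenever the fitted random effects are not all zero.*

Greven & Kneib (2010) proved this preference for random effects in the linear mixed model with one variance component. Theorem 3 shows that it is a consequence of convexity and (6) alone. It makes the criterion useless as a test of $D=0$. For prediction, however, the preference is justified.

**Corollary 2.** *In the setting of Corollary 1, with probability at least $1-\alpha$ the following holds. Whenever $\hat\eta$ satisfies (6), and both $\hat\eta$ and $\hat\eta_0$ satisfy (5),*

$$|L(\hat\eta_0)-L(\hat\eta)-\mathrm{KL}(\hat\eta,\hat\eta_0)|\le\varepsilon\{L(\hat\eta_0)+L(\hat\eta)\}+\kappa^C\varepsilon^{-9}t.$$

The gain from adding random effects is therefore, to first order, the observable nonnegative divergence between the two fits. The true effects need not be normal, or random at all.

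## 5. Discussion

Our results concern relative accuracy, which is what governs selection. They do not give a bias of order $o(1)$, and they do not separate candidates whose losses differ by less than the remainder in (3). The exponent of $\varepsilon$ has not been optimized: for bounded $\kappa$, the relative error in Corollary 1 is of order $\nu_0^{-1/10}$, while the lower bound in Theorem 2 is of order $1/n$.

Outside the setting of Proposition 1(ii) we do not bound the overshoot in advance, and it must be checked on the fitted values. The proof of Theorem 2 uses heterogeneity between subjects in the same cluster. It leaves open whether another criterion is efficient for small clusters when a shared frailty model is known to hold.

## Appendix

### *Notation and preliminary results*

We write $a\lesssim b$, or $a=O(b)$, if $|a|\le\kappa^Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the Euclidean or spectral, $\ell_1$ and Frobenius norms. For a random variable, $\|\cdot\|_{t'}$ is the moment norm of order $t'\ge2$. The symbol $\circ$ denotes the componentwise product, and functions act componentwise on vectors. Time integrals are over $[0,\tau]$ unless limits are shown.

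We use three standard results. In the first two, $V$ has independent centred components bounded by 1.

(a) For any matrix $B$, $\|V^{\mathrm T}BV-E(V^{\mathrm T}BV)\|_{t'}\le C(\sqrt{t'}\|B\|_F+t'\|B\|)$ (Rudelson & Vershynin, 2013).

(b) If $h\ge0$ is convex and 1-Lipschitz, then $\|h(V)-\{Eh(V)^2\}^{1/2}\|_{t'}\le C\sqrt{t'}$ (Talagrand, 1996). In particular, $\|a^{\mathrm T}V\|_{t'}\le C\sqrt{t'}\|a\|$.

(c) A family of $n'\ge k$ real polynomials of degree at most $N$ in $k$ variables has at most $(8eNn'/k)^k$ sign patterns in $\{-,0,+\}^{n'}$ (Warren, 1968; Goldberg & Jerrum, 1995).

Let $F(\eta)=-pl(y\mid\eta)$, and let $\mathcal N(s)$ count the failures up to time $s$. Put $G_\eta=\sum_je^{\eta_j}R_j$ and $G_*=\sum_j\lambda_jR_j$. Taking compensators,

$$L(\eta)=\int E\Big\{\sum_jR_j\lambda_j(\log\lambda_j-\eta_j)+G_*\log(G_\eta/G_*)\Big\}d\Lambda_0. \tag{A1}$$

Define $\bar G_\eta$, $\bar G_*$ and $\bar L$ by replacing every $R_j$ by $\bar R_j$. Put $\lambda^\eta_j=e^{\eta_j}\bar G_*/\bar G_\eta$ and $e_j(\eta)^2=\int\bar R_j(\lambda_j-\lambda_j^\eta)^2d\Lambda_0$.

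**Lemma A1.** *If the entries of $\eta$ and $\eta'$ are bounded by $2\log\kappa$, then*

$$L(\eta)-\bar L(\eta)\lesssim1,\qquad\bar L(\eta)\asymp\sum_je_j(\eta)^2,\qquad\min_a\|\eta-\eta'-a1\|^2\lesssim\bar L(\eta)+\bar L(\eta').$$

*Proof.* Expand $G_*\log(G_\eta/G_*)$ to first order about $(\bar G_\eta,\bar G_*)$, both of whose entries are $\asymp N$. If $G_*\ge\bar G_*/2$, the Hessian along the segment is $O(1/N)$. Otherwise the remainder is $O(N)$ and $|G_*-\bar G_*|\gtrsim N$. In both cases the remainder is $O[\{(G_\eta-\bar G_\eta)^2+(G_*-\bar G_*)^2\}/N]$, which has expectation $O(1)$. This proves the first claim.

Since $\sum_j\bar R_j(\lambda_j^\eta-\lambda_j)=0$, the integrand of $\bar L$ equals $\sum_j\bar R_j\{\lambda_j\log(\lambda_j/\lambda_j^\eta)-\lambda_j+\lambda_j^\eta\}$. As $\lambda_j\asymp\lambda_j^\eta\asymp1$, the second claim follows.

For $s\le s_0$ we have $\bar R_j\gtrsim1$, and $\log\lambda_j^\eta-\log\lambda_j^{\eta'}$ differs from $\eta_j-\eta'_j$ by a term not depending on $j$. The triangle inequality gives the third claim. □

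The next lemma is the main tool. It shows that a nonlinear function of a smoothed vector is nearly uncorrelated with the noise, even though the vector depends on that noise. The Gaussian perturbation argument is in the style of Audibert & Catoni (2011).

**Lemma A2.** *Let $S$ be positive semidefinite with $\|S\|\lesssim1$, and put $\omega_S=\sum_jS_{jj}^2$. Let $(\zeta_j,M_j)$ be independent centred pairs with entries $O(1)$. Fix $d\in\mathbb R^N$, $c\in\{1,2\}$ and $0<\varepsilon\le1/2$. Suppose that $g(0)=g'(0)=0$, and that $g$ and its first three derivatives are $O(1)$.*

*Then there is a random variable $\Xi$ with $\|\Xi\|_{t'}\lesssim\varepsilon^{-9}(\omega_S+t')$ for all $t'\ge2$, such that for every $r\in\mathbb R^N$ the vector $v=d+cSM-Sr$ satisfies*

$$\zeta^{\mathrm T}g(v)\lesssim\varepsilon(\|v\|^2+\|r\|^2+\|S\|_F^2)+\Xi.$$

*Proof.* Partition the subjects into $\lceil\varepsilon^{-2}\rceil$ groups, and let $S_0$ be the corresponding block-diagonal part of $S$. Averaging over random partitions shows that we can arrange $\|S_0\|_F^2\le\omega_S+\varepsilon^2\|S\|_F^2$. Also $\|S_0\|\le\|S\|$. By (b),

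$$\|S_0M\|^2\lesssim\omega_S+\varepsilon^2\|S\|_F^2+\Xi_0,\qquad\|\Xi_0\|_{t'}\lesssim t'.$$

Put $\tilde v=v-cS_0M$. Since $g'(a)\lesssim|a|$,

$$\|g(v)-g(\tilde v)\|_1\lesssim\varepsilon\|v\|^2+\|S_0M\|^2/\varepsilon,\qquad\|\tilde v\|^2\lesssim\|v\|^2+\|S_0M\|^2.$$

It therefore suffices to prove the lemma for $\tilde v=\tilde v(r)$.

Fix a group $I$. For $j\in I$, the function $r\mapsto\tilde v_j(r)$ depends only on subjects outside $I$. Let $B_0\lesssim1$ bound the $|\zeta_j|$, and put $\sigma^2=\varepsilon^{-4}$. By Hoeffding's lemma, conditionally on the other subjects,

$$\Xi_I=\int\exp\Big(\sum_{j\in I}\big[\varepsilon\zeta_jg\{\tilde v_j(r)\}-\tfrac12\varepsilon^2B_0^2g\{\tilde v_j(r)\}^2\big]\Big)\,dN(0,\sigma^2I_N)(r)$$

has expectation at most 1. Hence $\|(\log\Xi_I)_+\|_{t'}\lesssim t'$.

Apply Jensen's inequality after changing the measure to $N(r,\sigma^2I_N)$, whose divergence from $N(0,\sigma^2I_N)$ is $\|r\|^2/(2\sigma^2)$. With $z\sim N(0,\sigma^2S^2)$, we obtain for every $r$

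$$\sum_{j\in I}\zeta_jE_zg(\tilde v_j+z_j)\le\frac{\varepsilon B_0^2}{2}\sum_{j\in I}E_zg(\tilde v_j+z_j)^2+\frac{\|r\|^2}{2\varepsilon\sigma^2}+\frac{\log\Xi_I}{\varepsilon}.$$

Now $g(a+z)^2\lesssim a^2+z^4$ and $(S^2)_{jj}\lesssim S_{jj}$. Sum over the groups, and repeat the argument with $-\zeta$. This gives

$$\zeta^{\mathrm T}E_zg(\tilde v+z)\lesssim\varepsilon(\|\tilde v\|^2+\|r\|^2)+\varepsilon^{-7}\omega_S+\Xi_1,\qquad\|\Xi_1\|_{t'}\lesssim\varepsilon^{-3}t'.$$

It remains to remove the smoothing. Put $\Delta_j(a)=E_zg(a+z_j)-g(a)$. As $E(z_j)=0$, both $\Delta_j(0)$ and $\Delta_j'(a)$ are $O(\sigma^2S_{jj})$. The linear form $\sum_j\zeta_j\Delta_j(0)$ thus has moment norm $O\{\sigma^2(\omega_St')^{1/2}\}$. Finally,

$$\sum_j|\Delta_j(\tilde v_j)-\Delta_j(0)|\lesssim\sigma^2\omega_S^{1/2}\|\tilde v\|\le\varepsilon\|\tilde v\|^2+\varepsilon^{-9}\omega_S.\qquad\square$$

**Lemma A3.** *Let $W$ and $W^*$ be positive semidefinite, with $\Omega=U^{\mathrm T}WU+A$ and $U^{\mathrm T}W^*U+A$ nonsingular. Put $S=U\Omega^{-1}U^{\mathrm T}$ and $\Delta=W^*-W$, and define $\rho$ by (2). Then $0\preceq S-SWS\preceq S$, and*

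$$|\rho-\mathrm{tr}(SW)-\mathrm{tr}\{(S-SWS)\Delta\}|\le\mathrm{tr}(S\Delta S\Delta).$$

*Proof.* The first claim holds because $S-SWS=U\Omega^{-1}A\Omega^{-1}U^{\mathrm T}$. Put $\tilde A=\Omega^{-1/2}A\Omega^{-1/2}$ and $V=\Omega^{-1/2}U^{\mathrm T}\Delta U\Omega^{-1/2}$. Then

$$\rho-\mathrm{tr}(SW)=\mathrm{tr}[\tilde A\{I-(I+V)^{-1}\}]=\mathrm{tr}(\tilde AV)-\mathrm{tr}\{\tilde AV^2(I+V)^{-1}\},$$

and $\mathrm{tr}(\tilde AV)=\mathrm{tr}\{(S-SWS)\Delta\}$. Since $0\preceq\tilde A\preceq I+V$, the last trace in the display lies between 0 and $\mathrm{tr}(V^2)=\mathrm{tr}(S\Delta S\Delta)$. □

### *Proof of Theorem 1*

*Step* 1: *a reference model.* Let $\eta^\circ$ minimize $\bar L$ over the cube $[-\log\kappa,\log\kappa]^N$, and shift it to have mean zero. Write $\psi=e^{\eta^\circ}$, $G=G_{\eta^\circ}$, $e=\{e_j(\eta^\circ)\}$ and $d\Lambda=(\bar G_*/\bar G)d\Lambda_0$. Then $\Lambda(\tau)\lesssim1$ and $E\mathcal N(s)=\int_0^s\bar G\,d\Lambda$. Define

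$$w_j=\psi_j\Lambda(Y_j),\quad\pi=E(w),\quad\xi=w-\pi,\quad\mu=E(\delta-w),\quad M=\delta-w-\mu,$$

and $\zeta(s)=\psi\circ\{R(s)-\bar R(s)\}$. All entries are $O(1)$, and $\xi=\int\zeta\,d\Lambda$. By Condition 1, $W=\mathrm{diag}(\pi)$ has diagonal entries $\asymp1$.

Let $w_j^*=\int R_j\lambda_jd\Lambda_0$. The martingale residual $\delta_j-w_j^*$ has mean zero and variance $E(w_j^*)$, and $E(w_j-w_j^*)^2\lesssim e_j^2$ by the Cauchy–Schwarz inequality. Hence

$$|\mu_j|+|\mathrm{var}(M_j)-\pi_j|\lesssim e_j. \tag{A2}$$

We take $c(y)=2\{F(\eta^\circ)-L(\eta^\circ)\}$.

For a candidate, let $\tilde\eta$ be $\hat\eta$ clipped to the cube, and put $x=\tilde\eta-\eta^\circ$. Then $x_j\lesssim1$ and $\|\hat\eta-\tilde\eta\|_1+\|\hat\eta-\tilde\eta\|^2\lesssim\chi$. In a risk set of size $i$,

$$|\log(G_{\hat\eta}/G_{\tilde\eta})|\le\log\{1+O(\chi/i)\}, \tag{A3}$$

where the lower bound uses $G_{\tilde\eta}^2\le G_{\hat\eta}G_{2\tilde\eta-\hat\eta}$. By (A1), $L(\hat\eta)-L(\tilde\eta)\lesssim\chi$.

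The risk sets at different failure times have different sizes, and $\sum_{i\le N}\log(1+a/i)\le N+a$. So $F(\hat\eta)-F(\tilde\eta)\lesssim N+\chi$. Moreover $F(\tilde\eta)-F(\eta^\circ)$, $L(\tilde\eta)$, $L(\eta^\circ)$, $\rho$ and $\mathrm{tr}(H^2)$ are all $O(N)$. Thus (3) and (4) are trivial if $\chi\ge N$, or if $t\ge N/\kappa^{C_0}$ for a universal $C_0$. We exclude these cases, with $C_0$ large; in particular $\kappa\le N$.

Put $\ell^2=\|x\|^2+\|e\|^2+\chi+t$. Since $\hat\eta$ and $\eta^\circ$ have mean zero, $(1^{\mathrm T}x)^2/N\lesssim\chi$. Lemma A1 and the inequality $\bar L(\eta^\circ)\le\bar L(\tilde\eta)$ give

$$\ell^2\lesssim\min\{N,\ L(\hat\eta)+\chi+t\}. \tag{A4}$$

Call a quantity negligible if it is $O\{\varepsilon\ell^2+\varepsilon^{-9}(\omega+\chi+t)\}$. Examples are $\ell(\omega+\chi+t)^{1/2}/\varepsilon$ and $\ell^{3/2}\omega^{1/4}$. To prove (3) it suffices to show, for $\varepsilon\le1/2$, that its left side is negligible. One then uses (A4) and replaces $\varepsilon$ by $\varepsilon/\kappa^C$.

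*Step* 2: *an event of high probability.* Put $S_\gamma=U(U^{\mathrm T}WU+A)^{-1}U^{\mathrm T}$. Then $\kappa^{-C}H\preceq S_\gamma\preceq\kappa^CH$. If the columns of $Q$ form a basis of the orthogonal complement of those of $X$, the mixed model equations give

$$S_\gamma=W^{-1}-W^{-1}Q\{Q^{\mathrm T}(W^{-1}+ZDZ^{\mathrm T})Q\}^{-1}Q^{\mathrm T}W^{-1}.$$

Each entry is therefore $O(1)$, and is a ratio of polynomials in $\gamma$ of degree at most $N$ with positive denominator. Compare every entry with the multiples of $N^{-4}$ in its range, apply (c), and keep one matrix for each sign pattern. We obtain a nonrandom set $\mathcal S$ of at most $JN^{Ck}$ matrices of the form $S_\gamma$, such that every $S_\gamma$ is within spectral distance $N^{-3}$ of some $S\in\mathcal S$. For this $S$,

$$\omega_S\lesssim\omega+1,\qquad\mathrm{tr}(H^2)\lesssim\|S\|_F^2+1.$$

For $S\in\mathcal S$ put $d=(SW-I)\eta^\circ$ and $u=SM$. Let $u^\flat$ be the difference between $u$ and its projection onto $[-\varepsilon,\varepsilon]^N$. We claim that, with probability at least $1-\alpha$,

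$$\sup_s|G-\bar G|+\sup_s|\mathcal N-E\mathcal N|\lesssim(Nt)^{1/2}, \tag{A5}$$

and for all $S\in\mathcal S$,

$$|M^{\mathrm T}d|+\int|\zeta^{\mathrm T}d|\,d\Lambda\lesssim t^{1/2}\|d\|,\qquad u^{\mathrm T}\mu\lesssim t^{1/2}\|e\|, \tag{A6}$$

$$M^{\mathrm T}SM-\sum_jS_{jj}\mathrm{var}(M_j)\lesssim t^{1/2}\|S\|_F+t, \tag{A7}$$

$$\int\{|u^{\mathrm T}\zeta|+|u^{\mathrm T}(\psi\circ R)|\}\,d\Lambda\lesssim\{N(\omega_S+t)\}^{1/2},\qquad\int\|S\zeta\|\,d\Lambda\lesssim(N\omega_S)^{1/4}+t^{1/2}, \tag{A8}$$

$$E\|d+u\|^2\lesssim\|d+u\|^2+t,\qquad\|u^\flat\|^2\lesssim\omega_S/\varepsilon^2+t, \tag{A9}$$

$$\sum_j(S-SWS)_{jj}\xi_j\lesssim(\omega_St)^{1/2},\qquad\xi^{\mathrm T}(S\circ S)\xi\lesssim\omega_S+t. \tag{A10}$$

Bound (A5) follows from monotonicity and Hoeffding's inequality at $N^C$ time points. For the others we first bound moment norms of order $t'=Ct$, for fixed $S$ and $s$.

Bound (A6) and the first part of (A10) concern linear forms, and (A7) is (a). For (A8), apply (a) to $\zeta+M$ and $\zeta-M$, and write $\psi\circ R=\psi\circ\bar R+\zeta$. Then use (b) and $\|S\|_F^2\lesssim\mathrm{tr}(S)\le(N\omega_S)^{1/2}$. The remaining bounds follow from (b), because $\|d+u\|$, $\|u^\flat\|$ and $\{\xi^{\mathrm T}(S\circ S)\xi\}^{1/2}$ are convex and $O(1)$-Lipschitz in $M$ or $\xi$. Here $E\|u^\flat\|^2\le\varepsilon^{-2}\sum_jE(u_j^4)\lesssim\omega_S/\varepsilon^2$ and $E\{\xi^{\mathrm T}(S\circ S)\xi\}\lesssim\omega_S$.

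Minkowski's inequality carries the moment bounds through the time integrals. Markov's inequality and a union bound over $\mathcal S$ then prove the claim. In the same way we include in the event the bound $\int\Xi(s)\,d\Lambda\lesssim\varepsilon^{-9}(\omega_S+t)$, for each of the four applications of Lemma A2 in Step 3. The rest of the proof is deterministic.

*Step* 3: *the score equation.* By (A5), $G\gtrsim N$ on $[0,\tau]$. So (A3) gives $F(\hat\eta)-F(\tilde\eta)\lesssim\chi$.

We have $\nabla F(\hat\eta)=\hat w-\delta$, where $\hat w_j=e^{\hat\eta_j}\int R_j\,d\mathcal N/G_{\hat\eta}$. Define $\tilde w$ likewise at $\tilde\eta$. By (A3) and $\chi<N$, $\|\hat w-\tilde w\|^2\lesssim\chi$. Bound (A5) also gives

$$\sup_s\Big|\mathcal N(s)-\int_0^sG\,d\Lambda\Big|\lesssim(Nt)^{1/2}. \tag{A11}$$

Put $a(s)=G/G_{\tilde\eta}-1$, so that $a(s)\lesssim\|x\|N^{-1/2}$. The function $1/G_{\tilde\eta}$ is monotone and $O(1/N)$. Integration by parts therefore yields, componentwise,

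$$\tilde w=e^x\circ\Big(w+\int a\,\psi\circ R\,d\Lambda\Big)+O\{(t/N)^{1/2}\}.$$

In particular $\|\tilde w-w\|\lesssim\ell$.

Define $r$ by $\nabla F(\hat\eta)=-M+W(\hat\eta-\eta^\circ)+r$, and put $\phi(x)=e^x-1-x$. Then

$$r=\xi\circ x+r_1+\int a\,\psi\circ R\,d\Lambda-\mu+r_2, \tag{A12}$$

where $r_1=w\circ\phi(x)+(e^x-1)\circ\int a\,\psi\circ R\,d\Lambda$, and

$$\|r_1\|_1\lesssim\ell^2,\qquad\|r_1\|+\|r\|\lesssim\ell,\qquad\|r_2\|^2\lesssim\chi+t.$$

The score equation $U^{\mathrm T}\nabla F(\hat\eta)+A\hat\theta=0$ implies $\hat\eta=S_\gamma(M+W\eta^\circ-r)$. Replacing $S_\gamma$ by its neighbour $S\in\mathcal S$, and $\hat\eta$ by $\tilde\eta$, we get

$$x=d+u-Sr+f,\qquad\|f\|_1+\|f\|^2\lesssim\chi+1. \tag{A13}$$

Thus $\|d+u\|\lesssim\ell$. On the other hand, (A2) gives

$$E\|d+u\|^2\ge\|d\|^2+\kappa^{-C}\|S\|_F^2-\kappa^C\|S\|_F\|e\|.$$

With (A9), this shows that

$$\|d\|+\|u\|+\|S\|_F\lesssim\ell. \tag{A14}$$

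Together with (A4), this proves (4).

Let $g_1$ and $g_2$ be smooth compactly supported functions satisfying the conditions of Lemma A2, and equal to $\phi$ and to the square function on $[-3\log\kappa-1,3\log\kappa+1]$. Apply that lemma with $\zeta=\zeta(s)$ to $g_1(x-f)$, $g_2(x-f)$, $g_2(x-f+u)$ and $g_2(u)$. By (A13), each argument has the required form. Dropping $f$ costs $O(\|f\|_1)$.

If $|u_j|\le1$, then $2u_jx_j=g_2(x_j+u_j)-g_2(x_j)-g_2(u_j)$. Otherwise both sides are $O\{(u_j^\flat)^2\}$. By (A9) and (A14), we conclude that

$$\int\{|\zeta^{\mathrm T}\phi(x)|+|\zeta^{\mathrm T}(u\circ x)|\}\,d\Lambda\quad\text{is negligible.} \tag{A15}$$

*Step* 4: *the observed partial likelihood.* Put

$$\Gamma=F(\tilde\eta)-F(\eta^\circ)-\bar L(\tilde\eta)+\bar L(\eta^\circ)+M^{\mathrm T}x.$$

From the definitions,

$$\Gamma=-\xi^{\mathrm T}x+\int\log(G_{\tilde\eta}/G)\,d\mathcal N-\int\bar G\log(\bar G_{\tilde\eta}/\bar G)\,d\Lambda.$$

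The supremum and total variation of $\log(G_{\tilde\eta}/G)$ are $O(\|x\|_1/N)$. By (A11), replacing $d\mathcal N$ by $G\,d\Lambda$ therefore costs $O(\ell t^{1/2})$.

Let $h(z,b)=b\log(1+z/b)-z$. Since $\int(G_{\tilde\eta}-G)\,d\Lambda=w^{\mathrm T}(e^x-1)$, and the barred version equals $\pi^{\mathrm T}(e^x-1)$,

$$\Gamma=\xi^{\mathrm T}\phi(x)+\int\{h(G_{\tilde\eta}-G,G)-h(\bar G_{\tilde\eta}-\bar G,\bar G)\}\,d\Lambda+O(\ell t^{1/2}).$$

Along the segment joining the two arguments of $h$, we have $1+z/b\asymp1$ and $z/b\lesssim\ell N^{-1/2}$. Hence $\partial h/\partial z\lesssim\ell N^{-1/2}$ and $\partial h/\partial b\lesssim\ell^2/N$. The first arguments differ by $\zeta^{\mathrm T}\{x+\phi(x)\}$, and the second by $O\{(Nt)^{1/2}\}$. As $\ell\lesssim N^{1/2}$,

$$\Gamma\lesssim\int|\zeta^{\mathrm T}\phi(x)|\,d\Lambda+\ell N^{-1/2}\int|\zeta^{\mathrm T}x|\,d\Lambda+\ell t^{1/2}.$$

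The first term is negligible by (A15). In the second, substitute (A13) and use $|\zeta^{\mathrm T}Sr|\le\|S\zeta\|\|r\|$. By (A6), (A8) and (A14), that term is

$$O\{\ell(\omega+t)^{1/2}+\ell^{3/2}\omega^{1/4}+\chi+1\}.$$

So $\Gamma$ is negligible.

*Step* 5: *the optimism.* By (A13),

$$M^{\mathrm T}x=M^{\mathrm T}SM+M^{\mathrm T}d+M^{\mathrm T}f-u^{\mathrm T}r.$$

By (A2) and (A7), the first term differs from $\mathrm{tr}(SW)$ by $O\{\ell(\omega+t)^{1/2}\}$. The next two terms are negligible.

For $u^{\mathrm T}r$ we take the five terms of (A12) in turn. The first, $\xi^{\mathrm T}(u\circ x)$, is negligible by (A15). The second satisfies $|u^{\mathrm T}r_1|\le\varepsilon\|r_1\|_1+\|u^\flat\|\|r_1\|$, and is negligible by (A9). The third is $O\{\ell(\omega+t)^{1/2}\}$ by (A8). The fourth is $O(\ell t^{1/2})$ by (A6), and the fifth is $O\{\ell(\chi+t)^{1/2}\}$ by (A14). Hence $M^{\mathrm T}x-\mathrm{tr}(SW)$ is negligible.

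*Step* 6: *the degrees of freedom.* We have $W^*=\mathrm{diag}(\hat w)-B$, where $B=\int\hat p\hat p^{\mathrm T}d\mathcal N$ and $\hat p=R\circ e^{\hat\eta}/G_{\hat\eta}$. The matrix $B$ is positive semidefinite, with $\mathrm{tr}(B)\lesssim(N+\chi)/N\lesssim1$. Apply Lemma A3 to $S_\gamma$, with

$$\Delta=\mathrm{diag}(\xi)+\mathrm{diag}(\tilde w-w)+\mathrm{diag}(\hat w-\tilde w)-B.$$

Bound (A10) holds for $S_\gamma$ as well as $S$, up to an additive $O(1)$. By (A10) and the Cauchy–Schwarz inequality, the linear term in the lemma is $O\{\ell(\omega+t)^{1/2}\}$.

For the quadratic term, $\Delta\mapsto\{\mathrm{tr}(S_\gamma\Delta S_\gamma\Delta)\}^{1/2}$ is a seminorm. Its square at $\mathrm{diag}(z)$ is

$$z^{\mathrm T}(S_\gamma\circ S_\gamma)z\lesssim\sum_j(S_\gamma)_{jj}z_j^2.$$

The four parts of $\Delta$ therefore contribute $O(\omega+t)$, $O(\omega^{1/2}\ell)$, $O(\chi)$ and $O(1)$. Here the first uses (A10), and the second uses that $\tilde w-w$ has bounded entries. Thus $\rho-\mathrm{tr}(SW)$ is negligible.

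Finally, by Lemma A1 and the clipping bounds,

$$\tfrac12\{\mathrm{cAIC}-c(y)\}-L(\hat\eta)=\Gamma-M^{\mathrm T}x+\rho+O(\chi+1).$$

This is negligible by Steps 4–6. □

### *Proofs of Corollary 1 and Propositions 1 and 2*

*Proof of Corollary 1.* For $\nu_0$ as stated, (4) and (5) give $\omega+\chi\lesssim L(\hat\eta)/\nu_0+t$. Apply (3) with $\varepsilon/8$ in place of $\varepsilon$. Throughout $\mathcal C$,

$$|\mathrm{cAIC}-2L(\hat\eta)-c(y)|\le\varepsilon L(\hat\eta)/4+\kappa^C\varepsilon^{-9}t. \tag{A16}$$

Compare the minimizer with any other member of $\mathcal C$, and use $(2+\varepsilon/4)/(2-\varepsilon/4)\le1+\varepsilon$. □

*Proof of Proposition 1.* Since $H=PH$, the Cauchy–Schwarz inequality gives $h_{jj}^2\le P_{jj}(H^2)_{jj}$. Also $h_{jj}\le1$. This proves (i).

For (ii), Hoeffding's inequality shows that, with probability at least $1-\alpha$, every cluster $i$, of size $n_i$, has $\gtrsim n_i$ failures and $\gtrsim n_i$ members at risk at $\tau$. Let $\sigma^2>0$, the other case being trivial. Use uncentred indicators, and put $\bar e=\sum_in_ie^{\hat b_i}/N$. Then $G_{\hat\eta}\asymp N\bar e$ on $[0,\tau]$, so that $\sum_{j\in i}\hat w_j\asymp n_ie^{\hat b_i}/\bar e$.

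The score equations are $\sum_{j\in i}(\delta_j-\hat w_j)=\hat b_i/\sigma^2$, and they imply $\sum_i\hat b_i=0$. The largest $\hat b_i$ is therefore nonnegative, which forces $e^{\hat b_i}\lesssim\bar e$. The smallest is nonpositive, which forces $e^{\hat b_i}\gtrsim\bar e$. So the range of the $\hat b_i$ is at most $C\log\kappa$. □

*Proof of Proposition 2.* In the proof of Theorem 1, let $\eta^\circ$ be the vector of true logits. Take $M=y-E(y)$, $W=\mathrm{diag}\{\mathrm{var}(y_j)\}$ and $c(y)=2F(\eta^\circ)$, and set $\xi$, $\zeta$, $\mu$, $e$, $a$ and $B$ to zero.

Both $F$ and $L$ are 1-Lipschitz in the $\ell_1$ norm, so clipping changes them by $O(\chi)$. We have $L(\tilde\eta)\asymp\|x\|^2$, and $F(\tilde\eta)-F(\eta^\circ)+M^{\mathrm T}x=L(\tilde\eta)$ exactly. Thus Step 4 and Lemma A2 are not needed.

Taylor's theorem gives $r=r_1+r_2$, with $r_{1j}\lesssim x_j^2$ and $\|r_2\|^2\lesssim\chi$. The matrix $W^*-W$ is diagonal, with bounded entries whose Euclidean norm is $O(\ell)$. These are the bounds used in (A13), (A14) and Steps 5 and 6. □

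### *Proof of Theorem 2*

Let $\Phi(s)=(e^{-s}+e^{-2s})/2$ and $\lambda=-\Phi'/\Phi$, so that $1<\lambda<2$. Take $\Lambda_0(s)=s$, and censor every subject at $\tau=1$. In the first scenario, all subjects have hazard $\lambda(s)$. In the second, subject $j$ has constant hazard $\psi_j$, where the $\psi_j$ are independent and uniform on $\{1,2\}$. Condition 1 holds with $\kappa=8$ in the first scenario, and in the second for every $\psi$. The marginal distribution of the data is the same in both.

Put $\gamma=c_0/n$, with $c_0\le1/200$. With probability tending to one, at least $N/5$ subjects are at risk at $\tau$. On the cube $[-1,1]^N$, the entries of $\nabla F$ are then bounded by 37, and $0\preceq\nabla^2F\preceq37I$. So $\eta\mapsto-\gamma K\nabla F(\eta)$ maps the cube into itself. By Brouwer's theorem it has a fixed point $\hat\eta$, which by strict concavity is the fit before centring. The centred fit is bounded by $2<\log8$. Hence $\chi=0$, and both losses are at most $CN$.

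The variables $M_j=\delta_j+\log\Phi(Y_j)$ are independent, with mean zero and common variance $v>0$. Uniform root-$N$ consistency of the Nelson–Aalen estimator gives $\|\nabla F(0)+M\|=O_p(1)$. Therefore

$$\hat\eta=\gamma KM-\gamma KB\hat\eta+O_p(1), \tag{A17}$$

where $0\preceq B\preceq37I$ is an averaged Hessian and the remainder is measured in Euclidean norm.

Since $\|K\|\le n$, Chebyshev's inequality gives $\|KM\|^2=v\,\mathrm{tr}(K^2)+o_p(N)$ and $(1^{\mathrm T}KM)^2/N=O_p(1)$. Also $N\le\mathrm{tr}(K^2)\le nN$ and $\|\gamma KB\|\le37c_0$. With probability tending to one, it follows that

$$\|\hat\eta\|^2\le4\gamma^2v\,\mathrm{tr}(K^2),\qquad\min_a\|\hat\eta-a1\|^2\ge\gamma^2v\,\mathrm{tr}(K^2)/4.$$

In the first scenario $L(0)=\bar L(0)=0$. Lemma A1 then gives $L(\hat\eta)-L(0)\ge\gamma^2\mathrm{tr}(K^2)/C$ with probability tending to one.

In the second scenario put

$$\mu_j=E(M_j\mid\psi_j)=\int_0^1e^{-\psi_js}\{\psi_j-\lambda(s)\}\,ds.$$

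This is positive if $\psi_j=2$ and negative if $\psi_j=1$. So $E(\mu_j)=0$ and $E(\mu_jM_j)=E(\mu_j^2)=v'>0$.

At $\eta=0$, the ratio $\bar G_*/\bar G_\eta$ converges uniformly to $\lambda$ in probability. Hence $\|\nabla\bar L(0)+\mu\|=o_p(N^{1/2})$. The Hessian of $\bar L$ is bounded by $CI$ on the cube, so by Lemma A1

$$L(0)-L(\hat\eta)\ge\mu^{\mathrm T}\hat\eta-C\|\hat\eta\|^2-o_p(N).$$

Now $\mu^{\mathrm T}KM=Nv'+o_p(N)$ and $\|K\mu\|^2=v'\mathrm{tr}(K^2)+o_p(N)$. Substituting (A17),

$$L(0)-L(\hat\eta)\ge\gamma Nv'-C\gamma^2\mathrm{tr}(K^2)-o_p(N)\ge\gamma N(v'-Cc_0)-o_p(N).$$

Choose $c_0\le v'/(2C)$, and note that $\gamma N\ge c_0\mathrm{tr}(K^2)/n^2$.

Each candidate is thus worse than the other by at least $c_1\mathrm{tr}(K^2)/n^2$ in one of the scenarios. Under the common distribution of the data, the rule picks one of the candidates with probability at least $1/2$. Take the scenario in which that candidate is the worse one. If it is the second, fix a value of $\psi$ for which the conditional probability of the stated event is at least its average. □

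### *Proofs of Theorem 3 and Corollary 2*

*Proof of Theorem 3.* Let $F$ be the negative log partial likelihood or the negative loglikelihood. Direct calculation gives, in both cases,

$$F(\eta)-\nabla F(\eta)^{\mathrm T}\eta=\mathcal E(\eta),\qquad F(\eta')-F(\eta)-\nabla F(\eta)^{\mathrm T}(\eta'-\eta)=\mathrm{KL}(\eta,\eta').$$

The score equation gives $\nabla F(\hat\eta)^{\mathrm T}\hat\eta=-\hat\theta^{\mathrm T}A\hat\theta$. It also gives $X^{\mathrm T}\nabla F(\hat\eta)=0$, so that $\nabla F(\hat\eta)^{\mathrm T}\hat\eta_0=0$. Hence

$$F(\hat\eta)=\mathcal E(\hat\eta)-\hat\theta^{\mathrm T}A\hat\theta,\qquad F(\hat\eta_0)-F(\hat\eta)=\mathrm{KL}(\hat\eta,\hat\eta_0)+\hat\theta^{\mathrm T}A\hat\theta.$$

Both identities now follow from (6), since $\rho=p$ when $D=0$. If the divergence is zero, the two fits define the same distributions. Then $F(\hat\eta_0)=F(\hat\eta)$, and so $\hat\theta^{\mathrm T}A\hat\theta=0$. □

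*Proof of Corollary 2.* Apply (A16) to both fits, subtract, and use Theorem 3. □
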